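\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Computational Threshold for Oracle Efficiency\\ with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the coefficients of a linear model are supported on a union of $s$ out of $M$ known groups, that this union contains $k$ predictors, and that no predictor lies in more than $\Delta$ groups. Once $k\gg s\log M$, exhaustive search attains $1+o(1)$ times the risk of least squares on the true union, however the groups overlap. We determine when a fast procedure can do the same. For every set of groups with bounded $\Delta$, a semidefinite relaxation of Mallows' $C_p$ does so in polynomial time when $k\gg s^{\max(1,\Delta/2)}\log M$. Conversely, for $\Delta\ge3$, doing so at any smaller power of $s$ would refute random $\Delta$-SAT formulas below the conjectured threshold. Thus two groups per predictor cost nothing, and each further group adds one half to the exponent. More generally, with running time $M^{O(\ell)}$ the threshold is $s(s/\ell)^{\Delta/2-1}$. The results cover orthogonal designs and high-dimensional Gaussian designs.
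\end{abstract}

\section{Introduction}

Consider the regression model $\y=\X\beta^0+\epsilon$ with $n$ observations, $p$ predictors and noise variance $\sigma^2$. If the $k$ relevant predictors were known, least squares on them would have squared error about $\sigma^2k/n$ for a standardized, nearly orthogonal design. We call an estimator \emph{oracle efficient} if it attains this error, with leading constant one and uniformly in the coefficients, without knowing the predictors. Unstructured sparsity does not allow this when $k\ll p$, because the search for the support costs a factor of order $\log(p/k)$.

Groups make oracle efficiency possible. If the support lies in a union of $s$ out of $M$ known groups, there are at most $(eM/s)^s$ candidates, and the cost of choosing among them is negligible when $s\log M=o(k)$ \citep{LB06}. For disjoint groups the choice can be made one group at a time, as in blockwise shrinkage \citep{CT01}. The grouped lasso of \citet{YL06} then attains the right order of error \citep{HZ10,LPGT11}.

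Most structures cannot be encoded by disjoint groups, and \citet{JOV09} extended the grouped lasso to groups that overlap. \citet{P12} asked what is lost by using increasingly complex sets of groups, for example to encode several structures at once. His finite sample analysis measures complexity by the largest number $\Delta$ of groups that share a predictor. His asymptotic analysis gives an adaptive procedure with the limit distribution of the oracle, for fixed $p$ and under a uniqueness condition on the decomposition of $\beta^0$ into groups. This leaves open how $\Delta$ affects the ability to match the oracle when the problem grows.

Other guarantees for convex and greedy methods concern support recovery or the order of the error or sample size \citep{OJV11,HZM11,RRN11,JRD16}. The bound of \citet{RNCR14}, for example, carries a factor $\Delta^2$. Exact selection of the best union of groups is tractable for special structures, such as loopless ones, and is NP-hard in general \citep{BBCKS16}. To our knowledge, no polynomial-time estimator was known to be oracle efficient over all sets of groups with $\Delta=2$.

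We answer the question for every fixed $\Delta$. Our contributions are the following.
\begin{enumerate}
\item We give an estimator, computed by one semidefinite program, that satisfies a finite sample oracle inequality with leading constant arbitrarily close to one. The inequality holds for every set of groups and every $\beta^0$. In polynomial time its remainder has order $s^{\max(1,\Delta/2)}\log M$.
\item We show that no polynomial-time estimator achieves a smaller exponent, under the standard conjecture on refuting random $\Delta$-SAT. The hard sets of groups are unions of $\Delta$ partitions of the predictors.
\item We extend both statements to the range between polynomial time and exhaustive search, and to Gaussian designs.
\end{enumerate}
In short, an analyst can combine any two groupings of the predictors and keep both speed and full efficiency. With three groupings this requires groups of size about $\sqrt s$, and with $\Delta$ groupings it requires size about $s^{\Delta/2-1}$.

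The tools come from learning theory and the study of random constraint satisfaction. \citet{DLS13} found a gap between learning halfspaces over $2$-sparse and $3$-sparse vectors, and our lower bound follows the pattern of their reduction. \citet{BM16} used refutation certificates to control a sum-of-squares estimator. Our main lemma uses the Kikuchi matrices of \citet{WEM19}, and the squaring and block decomposition arguments developed for semirandom formulas by \citet{AGK21}, \citet{GKM22} and \citet{HKM23}. Applied directly, those results would give an error proportional to $p$ plus a power of $M$. We prove a local version, whose error depends on the size and number of the selected groups and only logarithmically on $M$.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:estimator} defines the estimator. Sections~\ref{sec:finite} and~\ref{sec:asymptotic} give the finite sample and asymptotic results. Proofs are in the appendix.

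\section{Notation}\label{sec:notation}

Our model is
\begin{equation}\label{model}
\y=\X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
with $\sigma$ known. Except where we consider Gaussian designs, we assume $\X^T\X=nI_p$ and regard the sufficient statistic
\begin{equation}\label{sequence}
Y=\X^T\y/n\sim N\bigl(\beta^0,(\sigma^2/n)I_p\bigr)
\end{equation}
as the data. The Euclidean norm is $\|\cdot\|$, and $x_+=\max(x,0)$.

A set of groups $\G$ is an indexed family of $M$ subsets of $\{1,\dots,p\}$. Groups may be nested, repeated or empty. We say that $\G$ has \emph{overlap at most $\Delta$} if each predictor lies in at most $\Delta$ groups. The least such $\Delta$ is called $\G_{\mathrm{overlap}}$ by \citet{P12}. For example, the rows and columns of a table of predictors have overlap two, and a union of $\Delta$ partitions has overlap $\Delta$.

For $J\subseteq\G$ put $S_J=\bigcup_{g\in J}g$. Least squares on $S_J$ has risk
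\begin{equation}
\mathcal R(J)=\sum_{i\notin S_J}(\beta^0_i)^2+\frac{\sigma^2}{n}|S_J|.
\end{equation}
Our benchmark is the exponentially weighted average of these estimators over all $|J|\le s$. By \citet{LB06}, its risk is at most
\begin{equation}\label{benchmark}
\min_{|J|\le s}\mathcal R(J)+\frac{4\sigma^2}{n}\,s\log\frac{eM}{s}.
\end{equation}
Overlap plays no role in \eqref{benchmark}, but the average has at least $\binom Ms$ terms. The leading constant one is the best possible, since $\sigma^2|S_J|/n$ is the minimax risk over vectors supported on a known $S_J$.

In statements about running time, $\Delta$ is fixed and $\G$ is part of the input. We follow the usual conventions of ignoring rounding and of treating a bounded semidefinite program as solvable in time polynomial in its size.

\section{The Relaxed $C_p$ Estimator}\label{sec:estimator}

Fix integers $1\le\ell\le s\le M$. Here $s$ bounds the number of active groups, and $\ell$ sets the amount of computation. Put
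\[
\bar s=\max(s,\,2\ell+2\Delta),\qquad d=2\ell+\Delta .
\]
Let $V$ consist of $\G$ and $\bar s$ additional empty groups. Any selection of at most $s$ groups can be padded to a vector $z\in\{0,1\}^V$ with $\sum_gz_g=\bar s$. Predictor $i$ is selected when
\begin{equation}
h_i(z)=1-\prod_{g\ni i}(1-z_g)
\end{equation}
equals one. Up to a constant, the $C_p$ criterion of \citet{M73} is $\sum_ih_i(z)(2\sigma^2/n-Y_i^2)$, a polynomial of degree at most $\Delta$.

We minimize it over the sum-of-squares relaxation of \citet{L01}. All polynomials are reduced by the rule $z_g^2=z_g$. Let $\Pc$ be the set of linear functionals $\nu$ on polynomials of degree at most $2d$ such that
\begin{equation}\label{constraints}
\begin{gathered}
\nu(1)=1,\qquad \nu(f^2)\ge0\quad\text{if }\deg f\le d,\\
\nu\Bigl(f\cdot\Bigl(\sum_{g\in V}z_g-\bar s\Bigr)\Bigr)=0\quad\text{if }\deg f<2d .
\end{gathered}
\end{equation}
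The set $\Pc$ is compact and convex, and it contains evaluation at each admissible $z$. The \emph{relaxed $C_p$ estimator} is
\begin{equation}\label{estimator}
\widehat\nu\in\operatorname*{argmin}_{\nu\in\Pc}\ \sum_{i=1}^p\nu(h_i)\Bigl(\frac{2\sigma^2}{n}-Y_i^2\Bigr),
\qquad
\widehat\beta_i=\widehat\nu(h_i)\,Y_i .
\end{equation}
This semidefinite program takes time $\mathrm{poly}(p)\,(2M)^{O(\ell)}$, which is polynomial for $\ell=1$.

The numbers $\widehat\nu(h_i)$ lie in $[0,1]$. We use them as shrinkage factors and do not round them to a set of groups. Thus \eqref{estimator} is a modulation estimator in the sense of \citet{BD98}.

\section{Finite Sample Bounds}\label{sec:finite}

The cost of not knowing the active groups is measured by
\begin{equation}\label{Phi}
\Phi=s\,(s/\ell)^{(\Delta/2-1)_+}\log(2M).
\end{equation}

\begin{thm}\label{upper}
For every $\Delta\ge1$ and $\eta\in(0,1]$ there is a constant $C(\Delta,\eta)$ with the following property. For every $\G$ with overlap at most $\Delta$, all $1\le\ell\le s\le M$, and every $\beta^0\in\mathbb R^p$, the estimator \eqref{estimator} satisfies
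\begin{equation}\label{oracle}
\E\|\widehat\beta-\beta^0\|^2\le(1+\eta)\min_{|J|\le s}\mathcal R(J)+C(\Delta,\eta)\,\frac{\sigma^2}{n}\,\Phi .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:finite}. The estimator does not depend on $\eta$. It is therefore oracle efficient whenever $\beta^0$ is supported on some $S_J$ with $|J|\le s$ and $\Phi=o(|S_J|)$. Some comments follow.

\begin{enumerate}
\item \emph{Overlap two is free.} For $\Delta\le2$ and $\ell=1$ we have $\Phi=s\log(2M)$. This is the remainder in \eqref{benchmark}, with $\log(2M)$ in place of $\log(eM/s)$. Exact minimization of $C_p$ is already NP-hard here: with edges as predictors and vertices as groups, it contains the vertex cover problem.

\item \emph{Nothing is assumed about the groups beyond their overlap.} They may have very different sizes, and no decomposition of $\beta^0$ has to be unique. A predictor shared by several active groups is charged once. If the groups are incorrect, \eqref{oracle} compares $\widehat\beta$ with the best approximation that they offer. A large $M$ costs only a logarithm, for every $\Delta$.

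\item \emph{Time can be exchanged for group size.} For $\Delta\ge3$, the number $|S_J|/s$ of active predictors per group must dominate $(s/\ell)^{\Delta/2-1}\log M$. At $\ell=s$ the time is $M^{O(s)}$, as for exhaustive search, and the power of $s$ disappears.

\item \emph{The value of $s$ need not be known.} Rescale so that $\sigma^2/n=1$ and draw $\xi'\sim N(0,I_p)$. Then $Y+\sqrt\eta\,\xi'$ and $Y-\xi'/\sqrt\eta$ are independent observations of $\beta^0$ with variances $1+\eta$ and $1+1/\eta$. From the first, compute \eqref{estimator} for each $s\le M$ at level $\min(\ell,s)$. Combine the results by exponential weights based on the second. This adds at most $4(1+1/\eta)\log M$ to the smallest loss \citep{DT08}. Hence \eqref{oracle} holds for all $s$ at once, with leading constant $(1+\eta)^2$.
\end{enumerate}

\section{Asymptotic Results}\label{sec:asymptotic}

We now show that the exponent in \eqref{Phi} belongs to the problem and not to our estimator.

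A random $\Delta$-SAT formula on $N$ variables has $m$ independent clauses. Each is the disjunction of a uniformly random list of $\Delta$ literals on distinct variables. A randomized algorithm \emph{refutes} such formulas if it answers ``unsatisfiable'' with probability $1-o(1)$ on a random formula, and with probability at most $1/4$ on every satisfiable formula. The following reduction is unconditional.

\begin{thm}\label{lower}
For every $\Delta\ge3$ there is $c=c(\Delta)>0$ with the following property. Let $m=m(N)\ge N$. Consider the model \eqref{sequence} with $p=m$ and $s=\Delta N$, where $\G$ is any union of $\Delta$ partitions into $2N$ groups each. Suppose that $\pi_0>0$ and that, for all large $N$, an estimator satisfies
\begin{equation}\label{success}
\mathbb P\Bigl(\|\widehat\beta-\beta^0\|^2\le(1+2c)\frac{\sigma^2}{n}|S_J|\Bigr)\ge\pi_0
\end{equation}
for every such $\G$, every $J$ with $|J|=s$ and $|S_J|\ge m/2$, and every $\beta^0$ supported on $S_J$. Then random $\Delta$-SAT formulas with $m$ clauses can be refuted with a constant number of calls to the estimator and $\mathrm{poly}(m)$ further time.
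\end{thm}

By Markov's inequality, a risk of at most $(1+c)\sigma^2|S_J|/n$ implies \eqref{success} with $\pi_0=c/(1+2c)$. For $\gamma\in[0,1)$ define
\begin{equation}
\alpha^*(\Delta,\gamma)=1+(1-\gamma)(\Delta/2-1)_+ .
\end{equation}

\begin{asm}\label{sat}
Fix $\Delta\ge3$ and $\gamma\in[0,1)$. For $1<\alpha<\alpha^*(\Delta,\gamma)$ and $K>0$, no algorithm running in time $\exp(O(N^\gamma\log N))$ refutes random $\Delta$-SAT formulas with $\lceil KN^\alpha\rceil$ clauses.
\end{asm}

For $\gamma=0$ this is the usual conjecture that polynomial-time refutation needs $N^{\Delta/2-o(1)}$ clauses. For every $\gamma$, the exponent $\alpha^*$ matches the algorithms of \citet{RRS17}. It is also known to be the limit of the sum-of-squares hierarchy \citep[Theorem 1.2]{KMOW17}.

\begin{cor}\label{threshold}
Fix $\Delta\ge1$, $\gamma\in[0,1)$ and $\alpha>1$. Consider all problems with overlap at most $\Delta$ and $s\le M\le s^2$ in which $\beta^0$ is supported on some $S_J$ with $|J|\le s$ and $|S_J|\ge s^\alpha$. Ask for an estimator that runs in time $\mathrm{poly}(p)\exp(O(s^\gamma\log s))$ and has risk at most $(1+o(1))\sigma^2|S_J|/n$, uniformly over these problems as $s\to\infty$.
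\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*(\Delta,\gamma)$, such an estimator exists.
\item[(ii)] If $\alpha<\alpha^*(\Delta,\gamma)$ and Assumption~\ref{sat} holds for $(\Delta,\gamma)$, none exists.
\end{enumerate}
In particular, the threshold for polynomial time is $\alpha=\max(1,\Delta/2)$.
\end{cor}

Part (i) is Theorem~\ref{upper} with $\ell=\lfloor s^\gamma\rfloor$. Part (ii) is Theorem~\ref{lower} with $m=\lceil2(\Delta N)^\alpha\rceil$.

We next allow $p\gg n$. Let $\X$ have independent standard normal entries, independent of $\epsilon$. Split the sample into parts $(\X_1,\y_1)$ and $(\X_2,\y_2)$ of sizes $n_1$ and $n_2$. On the first part compute the lasso $\widetilde\beta$, with penalty a large constant times $\sigma\sqrt{\log p/n_1}$. Then debias it on the second part, as in \citet{JM18}:
\begin{equation}\label{debias}
\mathbf r=\y_2-\X_2\widetilde\beta,\qquad
\widetilde Y=\widetilde\beta+\X_2^T\mathbf r/n_2,\qquad
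\widetilde\sigma=\|\mathbf r\|/n_2 .
\end{equation}

\begin{thm}\label{design}
Consider a sequence of problems with this design and with overlap at most a fixed $\Delta$. Let $\beta^0$ be supported on $S_J$, with $|J|\le s$ and $k=|S_J|$. Suppose $\Phi=o(k)$, $k\log p=o(n_1)$ and $n_1=o(n)$. Let $\widehat\beta$ be the estimator \eqref{estimator} with $\widetilde Y$ and $\widetilde\sigma^2$ in place of $Y$ and $\sigma^2/n$. Then
\[
\|\widehat\beta-\beta^0\|^2\le(1+o_P(1))\,\frac{\sigma^2k}{n}.
\]
\end{thm}

The proofs are in Appendix~\ref{app:asymptotic}. We add three comments.

\begin{enumerate}
\item \emph{The lower bound applies to every fast estimator.} Its output need not be sparse or supported on a union of groups. In particular, no efficiently computable weights make the adaptive overlapping grouped lasso oracle efficient below the threshold. The procedure behind \eqref{benchmark} is oracle efficient for every $\alpha>1$, so the obstruction is purely computational.

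\item \emph{A gap at three groups needs only constant clause density.} The hypothesis of \citet{F02}, in its form for randomized algorithms, states that random $3$-SAT with $KN$ clauses cannot be refuted in polynomial time for any constant $K$. The constant $c$ in Theorem~\ref{lower} does not depend on $K$. Take $K$ large. It follows that for $\Delta=3$, $\eta<c$ and any $C$, no polynomial-time estimator always has risk at most $(1+\eta)\min_{|J|\le s}\mathcal R(J)+C(\sigma^2/n)s\log(eM/s)$.

\item \emph{The lower bound also holds for Gaussian designs.} Let $p=o(n)$ with $n$ polynomial in $p$, and let $Y\sim N(\beta^0,I_p)$. Draw $\X$ and put $\sigma^2=(1+c/2)n$. With probability tending to one, $\X\X^T\preceq\sigma^2I_n$. Adding independent $N(0,\sigma^2I_n-\X\X^T)$ noise to $\X Y$ then produces a response from \eqref{model}. A regression estimator with loss at most $(1+c)\sigma^2k/n$ with high probability would therefore satisfy \eqref{success} for $Y$, since $(1+c)(1+c/2)\le1+2c$.
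\end{enumerate}

\section{Discussion and Conclusions}

\citet{P12} cautioned against encoding many structures in one set of groups. Our results give this advice a precise form that does not depend on the choice of penalty. Additional groups carry only a logarithmic statistical cost. Additional overlap carries a computational cost, which begins at three groups per predictor and disappears once the active groups are large enough.

The results have limits. The overlap is fixed, and our constant $C(\Delta,\eta)$ is large. The semidefinite program is polynomial in size but is not meant as a practical algorithm, and we report no simulations. The guarantees concern squared error rather than support recovery, and they do not cover general correlated designs. Finally, the lower bound is conditional and concerns the worst set of groups with a given overlap. It would be useful to know the threshold for a particular $\G$.

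\appendix
\section{Proofs}

\subsection{Finite Sample Result}\label{app:finite}

\subsubsection{Auxiliary Lemmas}

Write $z_T=\prod_{g\in T}z_g$ for $T\subseteq V$, and put
\[
\rho=\bar s/\ell,\qquad N_0=\binom{\bar s}{\ell}.
\]
We have $\rho\ge2$, $\bar s\le(2+2\Delta)s$ and $|V|\le(3+2\Delta)M$. The letter $C$ denotes constants that depend only on $\Delta$, $\eta$ and, in Lemma~\ref{cover}, $K$.

\begin{lem}\label{rules}
Let $\nu\in\Pc$.
\begin{enumerate}
\item[(a)] If $f$ involves at most $d$ variables and is nonnegative on $\{0,1\}^V$, then $\nu(f)\ge0$.
\item[(b)] If $|T|\le\bar s$ and $\deg f+|T|+q\le2d$, then
\[
\sum_{R\subseteq V\setminus T,\ |R|=q}\nu(fz_Tz_R)=\binom{\bar s-|T|}{q}\nu(fz_T).
\]
\item[(c)] If $|S|\le d-\ell$, then for every $T\subseteq V$,
\[
\sum_{R\supseteq T,\ |R|=\ell}\nu(z_Sz_R)\le N_0\,\rho^{-|T|}\,\nu(z_S).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the function $\sqrt f$ on the cube is a polynomial of degree at most $d$.

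For (b), let $f_q=z_T\sum_Rz_R$, where $R$ ranges over the $q$-subsets of $V\setminus T$. Then $f_q\cdot(\sum_gz_g-|T|-q)=(q+1)f_{q+1}$. By \eqref{constraints}, $(q+1)\nu(ff_{q+1})=(\bar s-|T|-q)\nu(ff_q)$, and induction gives the claim.

For (c), the sum is empty if $|T|>\ell$. Otherwise it equals $\binom{\bar s-|T|}{\ell-|T|}\nu(z_Sz_T)$ by (b). The binomial coefficient is at most $N_0\rho^{-|T|}$, and $0\le\nu(z_Sz_T)\le\nu(z_S)$ by (a).
\end{proof}

The next lemma is the matrix Hoeffding argument of \citet[Section 7]{T12}, stopped before the variance is replaced by its operator norm.

\begin{lem}\label{matrix}
Let $Z_U$ be finitely many independent, centered $d_1\times d_2$ random matrices. Suppose $Z_UZ_U^T\preceq\Gamma_U$ and $Z_U^TZ_U\preceq\Gamma_U'$ for deterministic matrices $\Gamma_U,\Gamma'_U$. For each $\theta>0$ there is a random variable $\Lambda$ with $\E\Lambda\le\log(d_1+d_2)$ such that, for all vectors $x,x'$,
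\begin{equation}\label{quadratic}
\sum_Ux^TZ_Ux'\le\theta\sum_U\bigl(x^T\Gamma_Ux+x'^T\Gamma'_Ux'\bigr)+\frac{\Lambda}{2\theta}\bigl(\|x\|^2+\|x'\|^2\bigr).
\end{equation}
The inequality remains true if the entries of $x,x'$ are polynomials of degree at most $d$ and any $\nu\in\Pc$ is applied to both sides.
\end{lem}

\begin{proof}
We use the following consequence of Lieb's theorem \citep[Corollary 3.3]{T12}: for a fixed symmetric $W$ and a random symmetric $H$,
\[
\E\tr e^{W+H}\le\tr\exp(W+\log\E e^H).
\]
Suppose $H$ is centered and $H^2\preceq\Gamma$. Let $H'$ be an independent copy and $\varsigma$ an independent random sign. The trace exponential is convex and monotone, so
\begin{align*}
\E\tr e^{W+H}&\le\E\tr e^{W+\varsigma(H-H')}\le\E\tr e^{W+2\varsigma H}\\
&\le\E\tr e^{W+\log\cosh(2H)}\le\tr e^{W+2\Gamma}.
\end{align*}
Let $H_U=\left(\begin{smallmatrix}0&Z_U\\Z_U^T&0\end{smallmatrix}\right)$ and
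\[
G=\theta\sum_UH_U-2\theta^2\sum_U\diag(\Gamma_U,\Gamma'_U).
\]
Applying the previous bound to each $\theta H_U$ in turn gives $\E\tr e^G\le d_1+d_2$. Let $\Lambda$ be the largest eigenvalue of $G$. Jensen's inequality bounds $\E\Lambda$, and \eqref{quadratic} is the statement $G\preceq\Lambda I$.

The difference of the two sides of \eqref{quadratic} is a positive semidefinite quadratic form, hence a sum of squares of linear forms in $(x,x')$. This proves the last assertion.
\end{proof}

The following lemma is the main step.

\begin{lem}\label{local}
Let $1\le t\le\Delta$ and $\eta\in(0,1]$. Let $E_i$ be finitely many $t$-subsets of $V$, with repetitions allowed, and put $\omega_i=\sum_{g\in E_i}z_g$. Let $\zeta_i$ be independent and centered, with $|\zeta_i|\le1$. Then
\[
\E\sup_{\nu\in\Pc}\sum_i\bigl(\zeta_i\,\nu(z_{E_i})-\eta\,\nu(\omega_i)\bigr)\le C\Phi .
\]
\end{lem}

\begin{proof}
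The numbers $\nu(z_g)$ are nonnegative and sum to $\bar s$. For $t=1$ the supremum is therefore at most $\bar s\max_g\sum_{i:E_i=\{g\}}(\zeta_i-\eta)$. Hoeffding's lemma gives $\E e^{2\eta(\zeta_i-\eta)}\le1$, so the expectation is at most $\bar s\log|V|/(2\eta)$.

Now let $t\ge2$. Put $\delta=\eta/3$, $D=\lceil\delta^{-2}\rceil$, and
\[
b_j=D\lceil\rho^{t/2-j}\rceil,\qquad 1\le j\le t .
\]
Note that $b_{t-1}=b_t=D$.

\smallskip
\emph{Step 1: blocks.} For $j=t-1,\dots,1$ in this order, do the following. While some $j$-set $Q$ is contained in $E_i$ for at least $b_j$ unassigned indices $i$, assign exactly $b_j$ of them to a new block $U$. We call $j$ the level of $U$ and $Q_U=Q$ its kernel. The blocks do not depend on the $\zeta_i$. If $U$ has level $j$, then
\begin{equation}\label{spread}
\#\{i\in U:Q'\subseteq E_i\}\le b_{|Q'|}\qquad\text{whenever }j\le|Q'|\le t .
\end{equation}
For $|Q'|=j$ this holds because $|U|=b_j$. For $j<|Q'|<t$ it holds because the higher levels were exhausted first. For $|Q'|=t$ it follows from the case $t-1$.

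At the end, each $g$ lies in $E_i$ for fewer than $b_1$ unassigned indices. Since $0\le\nu(z_{E_i})\le\nu(z_g)$ for $g\in E_i$, these indices contribute at most $b_1\bar s\le C\Phi$.

It remains to treat one level $j$. From now on $U$ ranges over the blocks of that level. Put
\[
b=b_j,\qquad r=t-j\ge1,\qquad W=\sum_U\sum_{i\in U}\nu(\omega_i),
\]
and let $P_i=E_i\setminus Q_U$ for $i\in U$, so that $|P_i|=r$.

\smallskip
\emph{Step 2: squaring.} Let $L_U=\sum_{i\in U}\zeta_iz_{P_i}$. Positivity of $\nu$ on $(2\delta b\,z_{Q_U}-L_U)^2$ gives
\[
\sum_{i\in U}\zeta_i\nu(z_{E_i})=\nu(z_{Q_U}L_U)\le\delta b\,\nu(z_{Q_U})+\frac{\nu(L_U^2)}{4\delta b}.
\]
For $i\in U$, both $\nu(z_{Q_U})$ and $\nu(z_{P_i})$ are at most $\nu(\omega_i)$. Expand $L_U^2$, sum over $U$, and use $b\ge\delta^{-2}$ for the diagonal terms. This yields
\begin{equation}\label{squared}
\sum_U\sum_{i\in U}\zeta_i\nu(z_{E_i})\le2\delta W+\frac{\Psi}{4\delta b},
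\qquad
\Psi=\sum_U\sum_{\substack{i,i'\in U\\ i\ne i'}}\zeta_i\zeta_{i'}\,\nu(z_{P_i}z_{P_{i'}}).
\end{equation}

\smallskip
\emph{Step 3: a matrix representation of $\Psi$.} Split each $P_i$ into disjoint sets $A_i$ and $B_i$ of sizes $a=\lceil r/2\rceil$ and $a'=\lfloor r/2\rfloor$. Define a matrix $K_i$ with rows indexed by the $(\ell+a)$-subsets of $V$ and columns indexed by the $(\ell+a')$-subsets. It has a one in position $(R\cup A_i,\,R\cup B_i)$ for each $\ell$-set $R$ disjoint from $P_i$, and zeros elsewhere. Each row and each column contains at most one nonzero entry. Put
\[
u=(z_S)_{|S|=\ell+a},\qquad v=(z_S)_{|S|=\ell+a'},\qquad x=u\otimes v,\qquad x'=v\otimes u,
\]
\[
Z_U=\sum_{\substack{i,i'\in U\\ i\ne i'}}\zeta_i\zeta_{i'}\,K_i\otimes K_{i'}^T .
\]
The $Z_U$ are independent and centered. The entries of $x$ and $x'$ have degree at most $2\ell+r\le d$. We have
\[
x^T(K_i\otimes K_{i'}^T)x'=(u^TK_iv)(u^TK_{i'}v),\qquad
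u^TK_iv=z_{P_i}\sum_{R\cap P_i=\emptyset,\ |R|=\ell}z_R .
\]
Lemma~\ref{rules}(b), applied twice in each identity, gives
\begin{equation}\label{representation}
\sum_U\nu(x^TZ_Ux')=N_1^2\,\Psi,\qquad \nu(\|x\|^2)=\nu(\|x'\|^2)=N_2,
\end{equation}
where $N_1=\binom{\bar s-r}{\ell}$ and $N_2=\binom{\bar s}{\ell+a}\binom{\bar s}{\ell+a'}$. Since $\ell+r\le\bar s/2$,
\begin{equation}\label{binomials}
N_1\ge2^{-t}N_0,\qquad N_2\le\rho^rN_0^2 .
\end{equation}

\smallskip
\emph{Step 4: the variance of a block.} Fix $U$ and let $F=\sum_{i\in U}K_i$. The entries of $Z_U$ are bounded in absolute value by those of $F\otimes F^T$. In the semidefinite order, a symmetric matrix is at most the diagonal matrix of its absolute row sums. With $\phi=FF^T\mathbf 1$ and $\phi'=F^TF\mathbf 1$, we may therefore take
\[
\Gamma_U=\diag(\phi\otimes\phi'),\qquad \Gamma'_U=\diag(\phi'\otimes\phi)
\]
in Lemma~\ref{matrix}. As $z_S^2=z_S$, both $x^T\Gamma_Ux$ and $x'^T\Gamma'_Ux'$ equal $(u^T\phi)(v^T\phi')$.

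The sum of column $R\cup B_i$ of $F$ is at most the number of $e\in U$ with $B_e\setminus B_i\subseteq R$. The analogous statement holds for rows. Hence, coefficient by coefficient, $u^T\phi$ and $v^T\phi'$ are respectively at most
\[
\sum_{i,e\in U}z_{A_i}\sum_{R\supseteq B_e\setminus B_i}z_R
\qquad\text{and}\qquad
\sum_{i,e\in U}z_{B_i}\sum_{R\supseteq A_e\setminus A_i}z_R ,
\]
where $R$ ranges over $\ell$-sets.

We claim that for each $i\in U$,
\begin{equation}\label{collisions}
\sum_{e\in U}\rho^{-|B_e\setminus B_i|}\le\kappa,\qquad
\sum_{e\in U}\rho^{-|A_e\setminus A_i|}\le\kappa,\qquad
\text{where }\kappa=2^{t+1}D .
\end{equation}
Fix $T\subseteq B_i$. If $B_e\cap B_i=T$, then $Q_U\cup T\subseteq E_e$. By \eqref{spread}, such indices $e$ contribute at most
\[
b_{j+|T|}\,\rho^{|T|-a'}\le D\bigl(\rho^{|T|-a'}+\rho^{t/2-j-a'}\bigr)\le2D .
\]
The last step uses $|T|\le a'$ and $a'\ge(t-j-1)/2\ge t/2-j$. Summing over $T$ proves the first claim. The second is proved in the same way, since $a\ge a'$.

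All monomials in the product of the two bounding polynomials have degree at most $d$, so $\nu$ is nonnegative on them. Apply Lemma~\ref{rules}(c) twice, and then \eqref{collisions}. Since $A_i$ is nonempty, we obtain
\begin{equation}\label{variance}
\nu(x^T\Gamma_Ux)\le N_0^2\kappa^2\sum_{i,i'\in U}\nu(z_{A_i}z_{B_{i'}})\le N_0^2\kappa^2\,b\sum_{i\in U}\nu(\omega_i).
\end{equation}

\smallskip
\emph{Step 5: conclusion.} Apply Lemma~\ref{matrix} with $\theta=\delta^2/(4^t\kappa^2)$. By \eqref{representation}, \eqref{binomials} and \eqref{variance}, simultaneously for all $\nu\in\Pc$,
\[
\Psi\le2\delta^2bW+\frac{N_2}{\theta N_1^2}\,\Lambda .
\]
Thus the left side of \eqref{squared} is at most
\[
\eta W+\frac{N_2}{4\delta b\,\theta N_1^2}\,\Lambda .
\]
The coefficient of $\Lambda$ is positive and deterministic. It is at most $C\rho^r/b\le C\rho^{t/2}$, by \eqref{binomials} and $b\ge\rho^{t/2-j}$. Also $\E\Lambda\le\log(2|V|^d)\le C\ell\log(2M)$. Finally,
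\[
\ell\rho^{t/2}\log(2M)=\bar s\,\rho^{t/2-1}\log(2M)\le C\Phi .
\]
Summing over the $t-1$ levels completes the proof.
\end{proof}

\begin{lem}\label{cover}
Let $\xi_1,\dots,\xi_p$ be independent standard normal variables. Let $\zeta_i$ be a centered function of $\xi_i$ with $|\zeta_i|\le K(1+\xi_i^2)$. For $\eta\in(0,1]$,
\[
\E\sup_{\nu\in\Pc}\sum_{i=1}^p\nu(h_i)(\zeta_i-\eta)\le C\Phi .
\]
\end{lem}

\begin{proof}
Put $\delta=\eta/(3\Delta)$ and $\lambda=1/(4K)$. For a truncation level $L\ge1$, let $e_i=|\zeta_i|1\{|\zeta_i|>L\}$, and let $\zeta'_i$ be $\zeta_i1\{|\zeta_i|\le L\}$ minus its mean. By dominated convergence we can choose $L=L(K,\delta)$ so that $\E e^{\lambda e_i}\le e^{\lambda\delta}$ for all $i$. Then $\E e_i\le\delta$, and consequently $\zeta_i\le\zeta'_i+e_i+\delta$.

Let $\Omega_i=\sum_{g\ni i}z_g$. By Lemma~\ref{rules}(a), $0\le\nu(h_i)\le\nu(\Omega_i)\le\Delta\,\nu(h_i)$. Therefore
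\begin{equation}\label{split}
\nu(h_i)(\zeta_i-\eta)\le\bigl[\zeta'_i\,\nu(h_i)-\delta\,\nu(\Omega_i)\bigr]+\nu(\Omega_i)(e_i-\delta).
\end{equation}
The last terms sum to at most $\bar s\max_{g\in V}\sum_{i\in g}(e_i-\delta)$. Its expectation is at most $\bar s\log|V|/\lambda\le C\Phi$.

For the terms in brackets, list the groups containing $i$ as $g_{i,1},\dots,g_{i,q_i}$, where $q_i\le\Delta$. Then
\[
h_i=\sum_{\emptyset\ne T\subseteq\{1,\dots,q_i\}}(-1)^{|T|+1}\prod_{j\in T}z_{g_{i,j}} .
\]
For each nonempty $T\subseteq\{1,\dots,\Delta\}$, apply Lemma~\ref{local} to the indices $i$ with $q_i\ge\max T$. Use the sets $E_i=\{g_{i,j}:j\in T\}$, the variables $(-1)^{|T|+1}\zeta'_i/(2L)$, and $\delta/(2^{\Delta+1}L)$ in place of $\eta$. There are fewer than $2^\Delta$ sets $T$, and $\nu(\omega_i)\le\nu(\Omega_i)$ for each. Multiplying by $2L$ and summing over $T$ bounds the expected supremum of the bracketed terms by $C\Phi$.
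\end{proof}

\subsubsection{Proof of Theorem~\ref{upper}}

Rescale so that $\sigma^2/n=1$. Write $\beta=\beta^0$, $Y=\beta+\xi$ and $w_i=\widehat\nu(h_i)$. By Lemma~\ref{rules}(a), $w_i\in[0,1]$. Convexity of the square gives
\[
\|\widehat\beta-\beta\|^2\le\sum_i\bigl[w_i\xi_i^2+(1-w_i)\beta_i^2\bigr].
\]
Up to a term that does not depend on $w$, the criterion in \eqref{estimator} equals
\[
Q(w)=\sum_i\bigl[(1-w_i)(\beta_i^2+2\beta_i\xi_i)+w_i(2-\xi_i^2)\bigr].
\]
Fix $J$ with $|J|\le s$, and let $w^*$ be the indicator of $S_J$. Then $Q(w)\le Q(w^*)$ and $\E Q(w^*)=\mathcal R(J)$.

Put $\delta=\eta/2$ and $G_i=-\delta\beta_i^2-2(1+\delta)\beta_i\xi_i$. The two displays give
\[
\|\widehat\beta-\beta\|^2\le(1+\delta)Q(w)+\sum_i(1-w_i)G_i+\sum_iw_i\bigl[(2+\delta)(\xi_i^2-1)-\delta\bigr].
\]
We have $G_i\le4\xi_i^2/\delta$, and $G_i>0$ forces $|\xi_i|>\delta|\beta_i|/4$. Hence there is $B=B(\delta)\ge1$ such that $\E(G_i)_+\le\delta$ whenever $|\beta_i|>B$. Define
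\[
c_i=2(1+\delta)\beta_i1\{|\beta_i|\le B\},\qquad \zeta_i=(2+\delta)(\xi_i^2-1)+c_i\xi_i .
\]
Then $(1-w_i)G_i\le-(1-w_i)c_i\xi_i+(G_i)_+1\{|\beta_i|>B\}$, and so
\begin{equation}\label{master}
\|\widehat\beta-\beta\|^2\le(1+\delta)Q(w^*)-\sum_ic_i\xi_i+\sum_{i:|\beta_i|>B}(G_i)_++\Xi,
\end{equation}
where $\Xi=\sup_{\nu\in\Pc}\sum_i\nu(h_i)(\zeta_i-\delta)$.

At most $\mathcal R(J)$ indices have $|\beta_i|>B$, because $B\ge1$. The first three terms of \eqref{master} thus have total expectation at most $(1+2\delta)\mathcal R(J)$. The $\zeta_i$ satisfy the hypothesis of Lemma~\ref{cover} with $K=3+2B$, so $\E\Xi\le C\Phi$. This proves \eqref{oracle}. \qed

\subsection{Asymptotic Setting}\label{app:asymptotic}

The reduction needs a prior that puts mass at zero but allows much less than a proportional reduction in loss. A wide Gaussian on a fine lattice has this property.

\begin{lem}\label{prior}
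For each $\Delta\ge3$ there are $c\in(0,1/32]$, $c'>0$ and a discrete Gaussian distribution $\mu$ with $\mu(\{0\})=2^{\Delta+2}c$ for which the following holds. If $\beta_1,\dots,\beta_m$ are independent with law $\mu$, and $Y\sim N(\beta,I_m)$ given $\beta$, then every randomized estimator based on $Y$ satisfies
\[
\mathbb P\bigl(\|\widehat\beta-\beta\|^2\le(1-c)m\bigr)\le e^{-c'm}.
\]
\end{lem}

\begin{proof}
Let $\varphi_v$ be the $N(0,v)$ density. For $\tau\ge1$, put $a=\tau^{-1/2}$ and let $\mu$ be proportional to $\varphi_{\tau^2}$ on $a\mathbb Z$. By Poisson summation, for all $v\ge1/3$ and all real $x_0$,
\begin{equation}\label{poisson}
\Bigl|a\sum_{x\in a\mathbb Z}\varphi_v(x-x_0)-1\Bigr|\le\varepsilon_\tau:=2\sum_{j\ge1}e^{-2\pi^2j^2\tau/3}.
\end{equation}
In particular, $\mu(\{0\})\ge\tau^{-3/2}/3$ for large $\tau$. Put $c=2^{-\Delta-2}\mu(\{0\})$ and $\lambda=\tau^{-2}$. Fix $\tau$ so large that $c\ge2\lambda$ and $\varepsilon_\tau\le\lambda^2/24$.

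Given $Y$ and the estimator's randomness, the $\beta_i$ are independent. The law of $\beta_i$ is proportional to $\varphi_v(x-vY_i)$ on $a\mathbb Z$, where $v=1/(1+\lambda)$. For any real $b$, the function $\varphi_v(x-vY_i)e^{-\lambda(x-b)^2/2}$ is a normal density with variance $v/(1+\lambda v)\ge1/3$, multiplied by a factor of at most $(1+\lambda v)^{-1/2}$. By \eqref{poisson}, the conditional expectation of $e^{-\lambda(\beta_i-\widehat\beta_i)^2/2}$ is therefore at most
\[
(1+\lambda v)^{-1/2}\,\frac{1+\varepsilon_\tau}{1-\varepsilon_\tau}
\le\exp\Bigl(-\frac\lambda2+\frac{3\lambda^2}{4}+3\varepsilon_\tau\Bigr).
\]
Here we used $\log(1+\lambda v)\ge\lambda-3\lambda^2/2$. By Markov's inequality, the probability in the lemma is at most
\[
\exp\Bigl\{m\Bigl(-\frac{\lambda c}{2}+\frac{3\lambda^2}{4}+3\varepsilon_\tau\Bigr)\Bigr\}\le e^{-\lambda^2m/8}. \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{lower}}

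Rescale so that $\sigma^2/n=1$, and take $\mu$ and $c$ from Lemma~\ref{prior}. Given a formula with $m$ clauses, one trial consists of the following steps.
\begin{enumerate}
\item Draw $\beta_1,\dots,\beta_m$ independently from $\mu$.
\item For each $i$ with $\beta_i=0$, replace clause $i$ by a fresh random clause.
\item For each position $j\le\Delta$ and each of the $2N$ literals, form the group of those $i$ whose clause has that literal in position $j$. This gives a union $\G$ of $\Delta$ partitions.
\item Draw $Y\sim N(\beta,I_m)$ and run the estimator on $(\G,s,Y)$. The trial \emph{succeeds} if $\|\widehat\beta-\beta\|^2\le(1-c)m$.
\end{enumerate}
Run $\lceil4/\pi_0\rceil$ trials, each starting from the original formula and using fresh randomness. Answer ``unsatisfiable'' if none succeeds.

Suppose the formula is random. Given $\beta$, the clauses after step 2 are still independent and uniform. Hence $\G$ is independent of $(\beta,Y)$ and acts only as extra randomness for the estimator. By Lemma~\ref{prior}, each trial succeeds with probability at most $e^{-c'm}$. The answer is thus ``unsatisfiable'' with probability $1-o(1)$.

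Suppose instead that the formula has a satisfying assignment. Let $J$ consist of the $s=\Delta N$ groups whose literals are true under it. Then $S_J$ is the set of clauses that are satisfied after step 2. It contains the support of $\beta$, because clauses with $\beta_i\ne0$ were not replaced. Each index lies outside $S_J$ independently, with probability $\mu(\{0\})2^{-\Delta}=4c\le1/8$. With probability $1-o(1)$, therefore,
\[
m/2\le|S_J|\le(1-3c)m .
\]
Condition on any $(\G,\beta)$ in this event. By \eqref{success}, with probability at least $\pi_0$ the loss is at most $(1+2c)(1-3c)m\le(1-c)m$. For large $N$, each trial thus succeeds with probability at least $\pi_0/2$. The trials are independent, so all of them fail with probability at most $e^{-2}<1/4$. \qed

\subsubsection{Proof of Theorem~\ref{design}}

We first record a version of Theorem~\ref{upper} in probability. Take $\sigma^2/n=1$ in \eqref{sequence}, with $\beta^0$ supported on $S_J$ and $\Phi=o(k)$. In particular $k\to\infty$. For fixed $\delta$, the first three terms of \eqref{master} form a sum of $k$ independent variables. Their variances are bounded in terms of $\delta$, and their total mean is at most $(1+2\delta)k$. Also $\Xi\ge0$, since one may select only empty groups, and $\E\Xi=o(k)$. By the inequalities of Chebyshev and Markov, for each fixed $\delta\in(0,1/2]$,
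\begin{equation}\label{inprob}
\mathbb P\bigl(\|\widehat\beta-\beta^0\|^2>(1+3\delta)k\bigr)\to0,
\end{equation}
uniformly over $\beta^0$ supported on $S_J$.

Now consider the Gaussian design. When $k\log p=o(n_1)$, the lasso satisfies
\[
\|\widetilde\beta-\beta^0\|^2=O_P(\sigma^2k\log p/n_1)
\]
\citep{BRT09,RWY10}. So $b=\beta^0-\widetilde\beta$ has $\|b\|/\sigma\to0$ in probability. Put $\tau^2=\sigma^2+\|b\|^2$.

Given $\widetilde\beta$, the entries $r_j$ of $\mathbf r$ are independent $N(0,\tau^2)$. Given $\mathbf r$ as well, the rows of $\X_2$ are independent, and row $j$ has law $N(r_jb/\tau^2,\,I-bb^T/\tau^2)$. By \eqref{debias}, the conditional law of $\widetilde Y$ is
\[
N\Bigl(\beta^0+\Bigl(\frac{\|\mathbf r\|^2}{n_2\tau^2}-1\Bigr)b,\ \ \widetilde\sigma^2\Bigl(I-\frac{bb^T}{\tau^2}\Bigr)\Bigr).
\]
This differs from $N(\beta^0,\widetilde\sigma^2I)$ only in the direction of $b$. We have $\|\mathbf r\|^2/(n_2\tau^2)=1+O_P(n_2^{-1/2})$. In that direction, the mean is therefore shifted by $O_P(\|b\|/\tau)=o_P(1)$ times $\widetilde\sigma$, and the ratio of the variances is $1-o_P(1)$. The total variation distance between the two conditional laws tends to zero in probability.

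Apply \eqref{inprob} conditionally, after rescaling by $\widetilde\sigma$. This gives $\|\widehat\beta-\beta^0\|^2\le(1+o_P(1))\widetilde\sigma^2k$. Finally, $\widetilde\sigma^2=(1+o_P(1))\sigma^2/n$, since $\tau/\sigma\to1$ in probability and $n_2/n\to1$. \qed

\end{document}
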